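# Risk-sharing equilibria with arbitrarily small probability weighting can approximate any fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Arrow–Debreu equilibria of finitely many risk averse agents with rank-dependent utilities. Endowments are bounded and bounded away from zero, and the aggregate risk has a continuous distribution. Give all agents the same smooth, increasing, strictly concave and non-exponential Bernoulli utility. We prove that, with suitable endowments, weighting functions arbitrarily close to the identity reproduce any Brouwer fixed point problem on a cube, up to a rescaling of prices and an arbitrarily small error. With logarithmic utility, $n$ agents can have at least $3^{n-1}$ equilibria, and approximating equilibrium prices is PPAD-hard. In contrast, the equilibrium is unique for all convex weighting functions if relative risk aversion is at most $2$ and each conditional mean endowment is nondecreasing in the aggregate risk.

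**Keywords:** risk-sharing, rank-dependent utility, comonotonicity, multiplicity and uniqueness of equilibria, complexity.

## 1 Introduction

Since Borch [2], competitive prices have been the usual way of selecting one efficient risk-sharing rule. For general preferences this selection predicts very little, as shown by the Sonnenschein–Mantel–Debreu theorem [12] and by Mas-Colell [16]. Risk-sharing models have much more structure. For expected utility agents, Dana [11] proved uniqueness when relative risk aversion is at most $1$. If all agents have logarithmic utility, the pricing kernel is simply proportional to the inverse of the aggregate risk. We refer to [20] and [3] for recent uniqueness results.

Equilibria with rank-dependent utilities have been studied for two agents by Carlier and Dana [4], for a common weighting function by Xia and Zhou [21], and for heterogeneous ones by Jin, Xia and Zhou [15] and Boonen, Liu and Wang [1]. Carlier and Lachapelle [5] solved the planner's problem with many agents. They observed that groups of agents are fully insured on some ranges of the aggregate risk, and attributed the difficulty of the problem to the combinatorics of these ranges. In their work the Pareto weights are given. We ask what this combinatorics can produce when the weights are set by a market.

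Our main result, Theorem 4.1, says that it can produce approximately anything. Fix one increasing, strictly concave, non-exponential $C^4$ Bernoulli utility for all agents, and allow only convex weighting functions in a prescribed neighborhood of the identity. With suitable endowments and enough agents, the rescaled equilibrium prices of $m$ events then approximate the fixed points of any continuous self-map of $[0,1]^m$ (Corollary 4.3), or any nonempty compact subset of this cube (Corollary 4.4). For logarithmic utility we obtain exponentially many equilibria and PPAD-hardness. The proof uses a second result, Theorem 3.2, which locates the source of these phenomena. If conditional mean endowments are nondecreasing in the aggregate risk, the equilibrium is unique as soon as relative risk aversion is at most $2$ or the aggregate risk is small.

It is known that the kinks of rank-dependent utilities can make prices indeterminate in the absence of aggregate risk [6], although such indeterminacy is not generic [18]. Our construction also exploits kinks, but our aggregate risk has no atom and each vector of Pareto weights determines a single price. Games have been encoded in markets with other classes of utilities [9], [7], and the idea of using some traders to regulate prices comes from [7]. The constant $2$ already appears for separable utilities and two goods (see [19], [20]).

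Section 2 reduces the equilibrium problem to an equation on Pareto weights. Section 3 treats monotone endowments and gives a convergent algorithm. Section 4 contains the main theorem and its consequences.

## 2 Reformulation of the equilibrium problem

We work on a nonatomic space $(\Omega,\mathcal F,\mathbb P)$ with $n\ge2$ agents. Agent $i$ has an endowment $E_i\in L^\infty$ with $\operatorname{ess\,inf}E_i>0$. The aggregate risk $X_0=\sum_iE_i$ is always assumed to have a continuous distribution function. Writing $F_X^{-1}$ for the right-continuous quantile function, utilities on $L^\infty_+$ are rank-linear:

$$V_i(X)=W_i(F_X^{-1}),\qquad W_i(x)=\int_0^1L_i(t,x(t))\,dt,\qquad L_i(t,x)=\int_1^x\ell_i(t,z)\,dz.$$

The function $\ell_i:(0,1)\times(0,\infty)\to(0,\infty)$ is continuous and strictly decreasing in $x$, and nonincreasing and integrable in $t$. Values at $x=0$ are defined as limits and may be infinite.

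The *rank-dependent* case is $\ell_i(t,x)=\varphi_i(t)u_i'(x)$, where $\varphi_i$ is positive and nonincreasing with integral $1$. The weighting function $p\mapsto\int_{1-p}^1\varphi_i$ is then convex, and $\varphi_i\equiv1$ gives expected utility.

An *equilibrium* consists of a pricing kernel $\zeta\in L^1_+$ with $\mathbb E(\zeta)=1$ and of $X_1,\dots,X_n\in L^\infty_+$ summing to $X_0$, such that $X_i$ maximizes $V_i$ on $\{Y\in L_+^\infty:\mathbb E(\zeta Y)\le\mathbb E(\zeta E_i)\}$.

### 2.1 Preliminaries

The variable $U=F_{X_0}(X_0)$ is uniform, $q=F_{X_0}^{-1}$ is strictly increasing, and $X_0=q(U)$. We set $\omega=q(1^-)-q(0)$ and define $e_i$ by $e_i(U)=\mathbb E(E_i\mid X_0)$.

Let $\mathcal Q$ be the cone of bounded, nonnegative, nondecreasing, right-continuous functions on $[0,1)$. For $x\in\mathcal Q$, let $dx$ be the measure with $dx([0,t])=x(t)$. It has an atom of mass $x(0)$ at $0$. For integrable $\xi$, Fubini's theorem gives

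$$\int_0^1\xi x\,dt=\int\Big(\int_t^1\xi\Big)\,dx(t).\tag{2.1}$$

We use two classical facts (see [14]). Every $\zeta\in L^1_+$ can be written $\xi(U')$ with $\xi$ nonincreasing and $U'$ uniform. For such a pair, the Hardy–Littlewood inequality reads

$$\mathbb E(\xi(U')Y)\ge\int_0^1\xi F_Y^{-1}\,dt,\qquad Y\in L^\infty_+.\tag{2.2}$$

### 2.2 Optimality conditions

For $\alpha\in(0,\infty)^n$, consider the risk-sharing problem

$$\sup\Big\{\sum_i\alpha_iW_i(x_i):\ x_i\in\mathcal Q,\ \sum_ix_i=q\Big\}.\tag{2.3}$$

To a feasible $x$ we associate

$$\pi_i(t)=\alpha_i\int_t^1\ell_i(s,x_i(s))\,ds,\qquad P=\max_i\pi_i.$$

The following is a version of the optimality conditions of [5] that allows unbounded marginal utilities.

**Proposition 2.1.** *Problem (2.3) has a unique solution $x^\alpha$. A feasible $x$ is this solution if and only if, for every $i$, $\pi_i(0)<\infty$ and $\pi_i=P$ holds $dx_i$-a.e.*

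*Proof.* Helly's theorem and Fatou's lemma give existence, and strict concavity gives uniqueness. If the conditions hold, concavity shows that $W_i(x_i)$ is finite and that, for all $y\in\mathcal Q$,

$$\alpha_i\big(W_i(y)-W_i(x_i)\big)\le\int\pi_i\,d(y-x_i)\le\int P\,d(y-x_i).\tag{2.4}$$

Summing over $i$ proves optimality.

Conversely, let $x$ be optimal and let $y$ be feasible with components bounded away from $0$. By monotone convergence of difference quotients, the functions $\ell_i(t,x_i)(y_i-x_i)$ are integrable and

$$\sum_i\alpha_i\int_0^1\ell_i(t,x_i)(y_i-x_i)\,dt\le0.$$

The choice $y_i=q/n$ shows that $\ell_i(t,x_i)$ is integrable on $\{x_i\le q(0)/2n\}$, hence on $(0,1)$. By approximation, the inequality then holds for every feasible $y$. Take $dy_i=\mathbf 1_{J_i}dq$, where $(J_i)$ is a Borel partition with $\pi_i=P$ on $J_i$. This gives $\sum_i\int(P-\pi_i)\,dx_i\le0$. □

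The functions $\pi_i$ are convex, continuous and decreasing, and so is $P$. Hence $\xi^\alpha=-P'/P(0)$ is nonincreasing with integral $1$. We define expenditure, wealth and their difference by

$$b_i(\alpha)=\int_0^1\xi^\alpha x_i^\alpha\,dt,\qquad m_i(\alpha)=\int_0^1\xi^\alpha e_i\,dt,\qquad z_i=m_i-b_i.$$

These are unchanged when $\alpha$ is rescaled, and $\sum_iz_i=0$. We call $\alpha$ *normalized* if $P(0)=1$. In that case $P(t)$ is the price of the event $\{U\ge t\}$.

**Lemma 2.2.** *The maps $\alpha\mapsto\xi^\alpha\in L^1$, $b_i$ and $m_i$ are continuous. Moreover, $b_i(\alpha)\to0$ as $\alpha_i/\max_j\alpha_j\to0$.*

*Proof.* Let $\alpha^r\to\alpha$. By Helly's theorem, Fatou's lemma and uniqueness, the solutions $x^r$ converge a.e. to $x^\alpha$. It is enough to argue along subsequences, so assume that $x_j^r(0)\ge q(0)/n$ for a fixed $j$. Dominated convergence gives $P^r(0)=\pi_j^r(0)\to\pi_j(0)\le P(0)$.

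By monotonicity, $\alpha_i^r\ell_i(s,x_i^r(s))\le P^r(0)/s$. Therefore $P^r\to P$ on $(0,1]$, and also at $0$ because $P^r(0)\ge P^r(t)$. By convexity the derivatives converge a.e., and Scheffé's lemma gives $\xi^{\alpha^r}\to\xi^\alpha$ in $L^1$. The continuity of $b_i$ and $m_i$ follows.

For $s>0$ we have $d(x_i-s)_+\le dx_i$, so

$$b_i\le s+\frac1{P(0)}\int\pi_i\,d(x_i-s)_+\le s+\frac{\alpha_i\|q\|_\infty}{P(0)}\int_0^1\ell_i(t,s)\,dt.$$

Since $P(0)\ge\alpha_j\int_0^1\ell_j(t,\|q\|_\infty)\,dt$ for every $j$, the last claim follows. □

### 2.3 Equilibria and Pareto weights

We now apply the method of Negishi [17].

**Proposition 2.3.** *The equilibria are exactly the pairs $(\xi^\alpha(U),x^\alpha(U))$ with $z(\alpha)=0$. At least one exists.*

*Proof.* If $z(\alpha)=0$, then (2.2) and (2.4) show that this pair is an equilibrium.

Conversely, take an equilibrium and write $\zeta=\xi(U')$, $\Pi(t)=\int_t^1\xi$ and $x_i=F_{X_i}^{-1}$. By (2.2), $x_i$ maximizes $W_i(y)$ over $y\in\mathcal Q$ subject to $\int\xi y\le\mathbb E(\zeta E_i)$. Adding a positive constant increases $W_i$, so

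$$\int_0^1\xi x_i\,dt=\mathbb E(\zeta X_i)=\mathbb E(\zeta E_i).\tag{2.5}$$

For the same reason the Lagrange multiplier, which exists by Slater's condition, is positive. Call it $1/\alpha_i$, so that $x_i$ maximizes $\alpha_iW_i(y)-\int\Pi\,dy$ on $\mathcal Q$. The variations $x_i+h\mathbf 1_{[t,1)}$ give $\pi_i\le\Pi$. The variations $x_i-h(x_i-s)_+$, followed by $s\downarrow0$, give $\pi_i=\Pi$ $dx_i$-a.e.

The continuous function $\Delta_i(t)=\mathbb E(X_i\mathbf 1_{U'<t})-\int_0^tx_i$ is nonnegative, and (2.5) says that $\int\Delta_i\,d(-\xi)=0$. So $\Delta_i$ vanishes outside the open intervals on which $\xi$ is constant. If $\Delta_i(t)=0$, then $X_i\le x_i(t)$ on $\{U'<t\}$ and $X_i\ge x_i(t)$ on the complement. In particular, $X_i$ and $x_i(U')$ have the same law on $\{U'<t\}$.

Suppose that $J$ is a maximal open interval on which $\xi$ is constant. If $dx_i(J)>0$, the function $\pi_i-\Pi$, which is convex and nonpositive on $J$, vanishes at a point of $J$ and hence on all of $J$. Then $\ell_i(t,x_i(t))$ is constant on $J$, which forces $dx_i(J)=0$. So every $x_i$ is constant on $J$. By the previous paragraph, every $X_i$ is constant on $\{U'\in J\}$, which is impossible because $X_0$ has no atom.

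Thus $\Delta_i\equiv0$ and $X_i=x_i(U')$. It follows that $\sum_ix_i=q$ and $U'=U$. Since $dq$ charges every interval, $\Pi=P$. Proposition 2.1 gives $x=x^\alpha$, and (2.5) gives $z(\alpha)=0$.

For existence, Lemma 2.2 provides $\rho\in(0,1/n)$ such that $z_i>0$ on the face $\alpha_i=\rho$ of $\Sigma=\{\alpha:\alpha_j\ge\rho,\ \sum_j\alpha_j=1\}$. At a fixed point of $\alpha\mapsto\operatorname{proj}_\Sigma(\alpha+z(\alpha))$, we have $z_i=\max_jz_j\ge0$ whenever $\alpha_i>\rho$. Hence $z\ge0$, and so $z=0$. □

## 3 Monotone endowments

In this section we assume that every $e_i$ is nondecreasing, and we take $e_i\in\mathcal Q$. This holds for comonotone endowments. By Efron's theorem [13], it also holds for independent endowments with log-concave densities.

### 3.1 Uniqueness

**Lemma 3.1.** *Let $\alpha$ and $\tilde\alpha$ be normalized, with solutions $x$ and $\tilde x$, and let $0\le s_i<e_i(0)$. Assume that $x_i$ and $\tilde x_i$ take values in $[s_i,\bar s_i]$, and that $v\mapsto(v-s_i)^2\ell_i(t,v)$ is nondecreasing on $(s_i,\bar s_i]$ for every $t$. With $a_i=\sqrt{\tilde\alpha_i/\alpha_i}$, we have*

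$$\sum_i\Big(a_iz_i(\alpha)+\frac{z_i(\tilde\alpha)}{a_i}\Big)\ge\sum_i(e_i(0)-s_i)\frac{(a_i-1)^2}{a_i}.$$

*Proof.* Fix $i$ and set $y=x_i-s_i$, $\tilde y=\tilde x_i-s_i$, $\ell=\ell_i(t,x_i)$ and $\tilde\ell=\ell_i(t,\tilde x_i)$. The assumptions give $(\sqrt\ell-\sqrt{\tilde\ell})(y\sqrt\ell-\tilde y\sqrt{\tilde\ell})\le0$, that is,

$$\ell y+\tilde\ell\tilde y\le\sqrt{\ell\tilde\ell}\,(y+\tilde y).$$

Multiply by $\sqrt{\alpha_i\tilde\alpha_i}$ and integrate. On the left, Proposition 2.1 gives $\alpha_i\int\ell y\,dt=b_i-s_i$, and likewise for $\tilde y$. On the right, use (2.1) and the Cauchy–Schwarz bound

$$\int_t^1\sqrt{\alpha_i\ell\,\tilde\alpha_i\tilde\ell}\le\sqrt{\pi_i(t)\tilde\pi_i(t)}\le\sqrt{P(t)\tilde P(t)}.$$

Summing over $i$ and using $\sum x_i=\sum\tilde x_i=\sum e_i$, we get

$$\sum_i\Big(a_i(b_i-s_i)+\frac{\tilde b_i-s_i}{a_i}\Big)\le2\sum_i\int\sqrt{P\tilde P}\,d(e_i-s_i).$$

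Now $a_i(m_i-s_i)+(\tilde m_i-s_i)/a_i=\int(a_iP+\tilde P/a_i)\,d(e_i-s_i)$. So the left side of the claimed inequality is at least

$$\sum_i\int\Big(\sqrt{a_iP}-\sqrt{\tilde P/a_i}\Big)^2d(e_i-s_i).$$

These measures are nonnegative, and their atoms at $0$ give the result. □

**Theorem 3.2.** *Assume that every $e_i$ is nondecreasing, and set $s_i=(e_i(0)-\omega)_+$. If $x\mapsto(x-s_i)^2\ell_i(t,x)$ is nondecreasing on $(s_i,e_i(0)+2\omega]$ for all $i$ and $t$, the equilibrium is unique.*

*When $\ell_i$ is differentiable in $x$ on this interval, either of the following bounds there is sufficient:*

$$-\frac{x\,\partial_x\ell_i}{\ell_i}\le2\qquad\text{or}\qquad-\frac{\partial_x\ell_i}{\ell_i}\le\frac2{3\omega}.\tag{3.1}$$

*Proof.* At an equilibrium, $x_i$ and $e_i$ have oscillation at most $\omega$ and the same $\xi^\alpha$-average. Hence $s_i\le x_i\le e_i(0)+2\omega$. Lemma 3.1, applied to the normalized weights of two equilibria, gives $a_i=1$ for all $i$. The last claim follows from $x-s_i\le\min(x,3\omega)$. □

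*Remark 3.3.* In the first bound of (3.1), $2$ cannot be replaced by any $\gamma>2$. We adapt the symmetric two-good examples of [19].

Let $q(t)=1+t$ on $[0,\tau)$ and $q(t)=K(1+t)$ on $[\tau,1)$. Take two agents with $u'(x)=x^{-\gamma}$. Up to normalization, let $\varphi_2\equiv A^\gamma$, and let $\varphi_1$ equal $A^{2\gamma}$ on the first interval and $1$ on the second, where $A>1$. Agent 1 owns the fractions $e$ and $1-e$ of $q$ on these intervals, where $1/2<e<1$. Take $K\ge\max(A^2,e/(1-e))$, and choose $\tau$ so that $A^\gamma\int_0^\tau q^{1-\gamma}=\int_\tau^1q^{1-\gamma}$.

Both endowments are nondecreasing. For $\alpha=(v^\gamma,1)$, Proposition 2.1 shows that agent 1 receives the fractions $vA/(vA+1)$ and $v/(v+A)$ of $q$. So $z_1$ has the sign of

$$Z(v)=(vA+1)^\gamma\Big(e-\frac{vA}{vA+1}\Big)+(v+A)^\gamma\Big(1-e-\frac v{v+A}\Big).$$

This is positive near $0$, zero at $1$ and negative for large $v$. As $e\to1$, $Z'(1)\to(A+1)^{\gamma-2}((\gamma-2)A-\gamma)$. For $A>\gamma/(\gamma-2)$ and $e$ close to $1$, there are therefore at least three equilibria.

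### 3.2 Algorithm and convergence

Assume in addition that $x^2\ell_i(t,x)$ is nondecreasing in $x\in(0,\infty)$, and let $\alpha^*$ be the equilibrium weights. For given $\alpha$, let $\Psi(\alpha)$ be the logarithm of the ratio of the arithmetic and geometric means of the numbers $a_i=\sqrt{\alpha_i^*/\alpha_i}$. Thus $\Psi\ge0$, and $\Psi\to0$ exactly when the direction of $\alpha$ tends to that of $\alpha^*$.

Let $Q=\|q\|_\infty$, $\mu=\min_ie_i(0)/Q$, $\delta\in(0,1]$ and $h=\mu\delta/4$. Starting from any $\alpha^0$, solve (2.3) for $\alpha^r$ and set

$$\alpha_i^{r+1}=\alpha_i^r\big(1-hz_i(\alpha^r)/Q\big)^{-2}.$$

**Proposition 3.4.** *Under these assumptions, $\Psi(\alpha^r)\le2\delta$ for all $r\ge16\Psi(\alpha^0)/(\mu\delta)^2$.*

*Proof.* Lemma 3.1 with $s_i=0$, applied after normalization, gives

$$\frac1Q\sum_ia_iz_i\ge\mu\min_\lambda\sum_i\frac{(a_i-\lambda)^2}{a_i}=\mu\Big(\sum_ia_i-\frac{n^2}{\sum_i1/a_i}\Big)\ge\mu(1-e^{-\Psi})\sum_ia_i.$$

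One step multiplies $a_i$ by $1-hz_i/Q$. We have $\sum z_i=0$, $|z_i|\le Q$, and $-\log(1-s)\le s+s^2$ for $|s|\le1/2$. Hence

$$\Psi(\alpha^{r+1})\le\Psi(\alpha^r)-h\mu\big(1-e^{-\Psi(\alpha^r)}\big)+h^2.$$

So $\Psi$ decreases by at least $h^2$ when $\Psi\ge\delta$, and it never increases by more than $h^2\le\delta$. □

## 4 General endowments

From now on, $u$ is a $C^1$ function on $(0,\infty)$ with positive, strictly decreasing derivative, and $\Lambda=\log u'$. We assume that there is $c>0$ such that

$$u\text{ is }C^4\text{ near }c\qquad\text{and}\qquad\Lambda''(c)\ne0.\tag{4.1}$$

Among $C^4$ functions this excludes only the exponential utilities. An *$\varepsilon$-economy* is one in which every agent is rank-dependent, with Bernoulli utility $u$ and $\|\varphi_i-1\|_\infty\le\varepsilon$. Vectors carry the supremum norm, and $[\sigma]$ is the coordinatewise projection of $\sigma$ on $[0,1]$.

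**Theorem 4.1.** *Under (4.1), there are $C,\theta_0>0$, depending only on $u$ and $c$, with the following property. Let $M\in\mathbb R^{k\times k}$, $\beta\in\mathbb R^k$ and $T(\sigma)=M[\sigma]+\beta$. Let*

$$R\ge\max\Big(k,\ 1+\max_j\big(|\beta_j|+\textstyle\sum_l|M_{jl}|\big)\Big),\qquad D=[-R,R]^k,\qquad0<\theta\le\theta_0/R.$$

*Then there exist a $CR\theta$-economy with $k+\lceil\theta^{-7}\rceil$ agents, all but $k$ of them identical, a continuous map $S:D\to D$, events $A_1,\dots,A_k$ and numbers $p_1,\dots,p_k$ such that:*

1. *$|S-T|\le CR\theta$ on $D$;*
2. *the equilibria are in bijection with the fixed points of $S$;*
3. *at the equilibrium corresponding to $\sigma$, the rescaled prices $y_j=\theta^{-6}(\mathbb E(\zeta\mathbf 1_{A_j})-p_j)$ satisfy $|y-[\sigma]|\le C\theta$.*

The mechanism is as follows. A large group of *background agents* puts a floor under $P$. Each of $k$ *players* can bid above this floor only near one rank $\tau_j$. By (4.1), her bid depends on her wealth. Her endowment pays on small events adjacent to the ranks $\tau_l$, so her wealth depends in turn on all the bids.

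Below, the constants in $O(\cdot)$ depend only on $u$ and $c$. We repeatedly use that $k\theta\le R\theta\le\theta_0$ is small.

### 4.1 Construction of the economy

There are $N=\lceil\theta^{-7}\rceil$ background agents, whose common data carry the index $0$, and players $j=1,\dots,k$. Let $U$ be uniform, $\tau_j=(k+j)/3k$, and $X_0=q(U)$ with

$$q(t)=(N+k)c+\theta^3\sum_l\mathbf 1_{t\ge\tau_l}+\theta^7t.$$

Then $\theta^3\le\omega\le2k\theta^3\le\theta^2$.

**Preferences.** Set

$$\varphi_0(t)=1+4\theta\sum_l(\mathbf 1_{t<\tau_l}-\tau_l),\qquad g(t)=\int_t^1\varphi_0,\qquad g_j=g(\tau_j)\in[1/4,3/4].$$

With $\psi_j(t)=\min(t,|t-\tau_j|,1-t)$, let $\varphi_j$ be the probability density proportional to

$$\frac{\varphi_0(t)+\theta\psi_j'(t)}{u'(c+\theta^3\mathbf 1_{t\ge\tau_j})}.$$

The numerator is a nonincreasing step function with integral $1$, and its jump at $\tau_j$ is $-4\theta+2\theta=-2\theta$. The denominator changes only at $\tau_j$, by a factor $1+O(\theta^3)$. So $\varphi_j$ is nonincreasing. All these densities are $1+O(k\theta)$.

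**Endowments.** Let $G_j=g_j(1-g_j)\Lambda''(c)$, which is bounded away from $0$, and define the affine bijection

$$B_j(s)=c+\theta^3(g_j+s/G_j).$$

Let $I_l^+=[\tau_l,\tau_l+\theta^5)$ and $I_l^-=[\tau_l-\theta^5,\tau_l)$. Let $\epsilon_{jl}\in\{+,-\}$ be the sign of $M_{jl}/G_j$, taken to be $+$ if $M_{jl}=0$, and write $I_{jl}=I_l^{\epsilon_{jl}}$. The endowments are $e_j(U)$ and $e_0(U)$, where

$$e_j=B_j(\beta_j)+\theta^{-3}\sum_l\Big|\frac{M_{jl}}{G_j}\Big|\Big(\mathbf 1_{I_{jl}}-\int_{I_{jl}}\varphi_0\Big),\qquad e_0=\frac1N\Big(q-\sum_{j=1}^ke_j\Big).$$

We have $e_j\ge c-O(R\theta^2)$ and $e_0=c+O(R^2\theta^4)$, so all endowments are bounded away from zero.

For any weights $\alpha$, put

$$y_l^\pm=\pm\theta^{-6}\int_{I_l^\pm}(\xi^\alpha-\varphi_0)\,dt.$$

We take $A_l=\{U\in I_l^+\}$ and $p_l=\int_{I_l^+}\varphi_0$, so that the rescaled price $y_l$ is $y_l^+$. The wealth of player $j$ is exactly

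$$m_j(\alpha)=B_j\Big(\beta_j+\sum_lM_{jl}\,y_l^{\epsilon_{jl}}\Big).\tag{4.2}$$

Finally, $\xi^\alpha(t)\le1/t\le4$ on the intervals $I_l^\pm$. Hence, for every $\alpha$ and every agent $i$,

$$|m_i(\alpha)-c|=O(R\theta^2)\le\theta.\tag{4.3}$$

### 4.2 Prices as functions of expenditures

**Lemma 4.2.** *Assume that $|b_i(\alpha)-c|\le\theta$ for every agent, and define $\sigma\in\mathbb R^k$ by $b_j(\alpha)=B_j(\sigma_j)$. Then $y_j^\pm=[\sigma_j]+O(\theta)$ for every $j$.*

*Proof.* Normalize $\alpha$. The oscillations of the $x_i$ sum to $\omega$, and $b_i$ is an average of $x_i$. So $x_i=c+O(\theta)$. In particular $x_i(0)>0$, so Proposition 2.1 gives $\pi_i(0)=1$ and

$$\pi_i(t)=\frac{\int_t^1\varphi_iu'(x_i)}{\int_0^1\varphi_iu'(x_i)}.\tag{4.4}$$

*Step 1: the floor.* For a background agent, $u'(x_i)$ is nonincreasing, so (4.4) gives $\pi_i\le g$. At least one background agent has oscillation at most $\omega/N\le\theta^9$, and for her $\pi_i=g+O(\theta^9)$. Writing $f_j=\pi_j-g$ for the players, we obtain

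$$P-g=\max(0,f_1,\dots,f_k)+O(\theta^9).\tag{4.5}$$

*Step 2: the price near $\tau_j$.* The ratio $u'(x_j(t))/u'(c+\theta^3\mathbf 1_{t\ge\tau_j})$ is constant in $t$ up to a factor $1+O(\omega)$. So (4.4) gives

$$f_j'=-\theta\psi_j'+O(\omega),\qquad f_j=-\theta\psi_j+O(\omega).\tag{4.6}$$

Let $l\ne j$ and $|t-\tau_j|\le\theta^5$. Then $\psi_l(t)\ge1/6k$, and therefore

$$f_l(t)\le-\frac\theta{6k}+O(k\theta^3)\le-\theta^2.$$

By (4.5), this has two consequences. First, $\pi_l(\tau_j)<P(\tau_j)$, so $dx_l$ has no mass at $\tau_j$. Second, $P-g=(f_j)_+ +O(\theta^9)$ on $[\tau_j-\theta^5,\tau_j+\theta^5]$.

Set $v_j=\theta^{-6}f_j(\tau_j)$. By (4.6), $\theta^{-6}f_j(\tau_j\pm\theta^5)=v_j-1+O(\theta)$. Since $\theta^6y_j^\pm=(P-g)(\tau_j)-(P-g)(\tau_j\pm\theta^5)$, we get

$$y_j^\pm=(v_j)_+-(v_j-1)_+ +O(\theta)=[v_j]+O(\theta).\tag{4.7}$$

*Step 3: the bid of player $j$.* Let $a=x_j(0)$, and let $d\in[0,\theta^3]$ be the mass of $dx_j$ at $\tau_j$. We have $dx_j\le dq$, and $dx_j$ has no mass at the other $\tau_l$. Hence

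$$x_j=a+d\,\mathbf 1_{[\tau_j,1)}+O(\theta^7),\qquad b_j=a+d\,P(\tau_j)+O(\theta^7).$$

Write $\operatorname{logit}p=\log(p/(1-p))$. Since $\psi_j$ vanishes at $0$, $\tau_j$ and $1$, formula (4.4) yields

$$\operatorname{logit}\pi_j(\tau_j)-\operatorname{logit}g_j=\Lambda(a+d)-\Lambda(a)-\Lambda(c+\theta^3)+\Lambda(c)+O(\theta^7).\tag{4.8}$$

Put $\bar a=b_j-\theta^3P(\tau_j)=c+O(\theta)$. Up to errors $O(\theta^7)$,

$$a=\bar a+(\theta^3-d)P(\tau_j),\qquad a+d=\bar a+\theta^3-(\theta^3-d)(1-P(\tau_j)).$$

As $\Lambda$ is decreasing and $0\le P\le1$, the right side of (4.8) is at least $\Gamma+O(\theta^7)$, and equals $\Gamma+O(\theta^7)$ if $d=\theta^3$, where

$$\Gamma=\int_c^{\bar a}\!\!\int_0^{\theta^3}\Lambda''(r+s)\,ds\,dr=\Lambda''(c)\,\theta^3(\bar a-c)(1+O(\theta)).$$

By (4.5) and (4.6), both $f_j(\tau_j)$ and $P(\tau_j)-g_j$ are $O(\theta^2)$. So $\bar a-c=\theta^3(\sigma_j/G_j+O(\theta^2))$, and the left side of (4.8) equals

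$$\frac{\theta^6v_j}{g_j(1-g_j)}(1+O(\theta^2)).$$

By the definition of $G_j$, there are therefore numbers $r,r'=O(\theta)$ such that

$$v_j\ge(1+r)\sigma_j+r',\qquad\text{with equality if }d=\theta^3.$$

If $v_j>0$, then by Steps 1 and 2 player $j$ is the only agent attaining $P(\tau_j)$. She then holds the whole atom of $dq$ at $\tau_j$, that is, $d=\theta^3$. Whatever the sign of $v_j$, we conclude that $(v_j)_+=((1+r)\sigma_j+r')_+$. Thus $[v_j]=[\sigma_j]+O(\theta)$, and (4.7) ends the proof. □

*Proof of Theorem 4.1.* For $\sigma\in D$, consider an auxiliary economy with the same preferences and aggregate risk. In it, player $j$ has the constant endowment $B_j(\sigma_j)$, and the background agents split the rest of $X_0$ equally.

These endowments are nondecreasing and lie within $\theta$ of $c$. Absolute risk aversion is bounded near $c$ and $\omega\le\theta^2$, so the second bound in (3.1) holds. By Theorem 3.2 and its proof, the auxiliary economy has a unique vector of equilibrium weights $\alpha(\sigma)$ in the unit simplex. By Lemma 2.2, these vectors stay in a compact subset of the open simplex and $\sigma\mapsto\alpha(\sigma)$ has a closed graph. This map is therefore continuous.

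Define $S$ by

$$m_j(\alpha(\sigma))=B_j(S_j(\sigma)),$$

where $m_j$ is the wealth in the original economy. Then $S$ is continuous. Lemma 4.2 and (4.2) give $S=T+O(R\theta)$. This proves the first assertion, and it shows that $S(D)\subset D$ because $|T|\le R-1$.

If $S(\sigma)=\sigma$, every player has the same wealth in both economies at the prices $\xi^{\alpha(\sigma)}$. The same is then true of the background agents. So $\alpha(\sigma)$ gives an equilibrium of the original economy.

Conversely, let $\alpha$ be equilibrium weights of the original economy in the unit simplex, and define $\sigma$ by $b_j(\alpha)=m_j(\alpha)=B_j(\sigma_j)$. By (4.3), Lemma 4.2 applies. It gives the third assertion and, with (4.2), $\sigma=T(\sigma)+O(R\theta)\in D$. The weights $\alpha$ satisfy the budget equations of the auxiliary economy for this $\sigma$. Hence $\alpha=\alpha(\sigma)$ and $S(\sigma)=\sigma$.

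Since $\sigma$ can be read from the players' wealth, the correspondence is a bijection. □

### 4.3 Consequences

We keep assumption (4.1) and fix $\varepsilon>0$. A *rescaled price vector* has coordinates $y_j=(\mathbb E(\zeta\mathbf 1_{A_j})-p_j)/\rho$, where $A_j$, $p_j$ and $\rho>0$ do not depend on the equilibrium.

**Corollary 4.3.** *Let $\Phi:[0,1]^m\to[0,1]^m$ be continuous, extended to $\mathbb R^m$ by $\Phi(y)=\Phi([y])$, and let $\delta>0$. There are an $\varepsilon$-economy and a rescaled price vector $y\in\mathbb R^m$ such that:*

1. *$|y-\Phi(y)|\le\delta$ at every equilibrium;*
2. *if $O\subset\mathbb R^m$ is bounded and open, $|\mathrm{id}-\Phi|>\delta$ on $\partial O$, and $\deg(\mathrm{id}-\Phi,O,0)\ne0$, then $\operatorname{dist}(y,O)\le\delta$ at some equilibrium.*

*Proof.* By Cybenko's theorem [10], linear combinations of the functions $[a\cdot y+b]$ are dense in $C([0,1]^m)$. Choose matrices $A$, $H$ and a vector $a$ such that $|H[Ay+a]-\Phi(y)|\le\delta/4$ on the cube. Apply Theorem 4.1 to

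$$T(\sigma,\sigma')=(H[\sigma'],\ A[\sigma]+a),$$

and keep the first $m$ rescaled prices. Extend $S$ to $\mathbb R^k$ by composing it with the projection on $D$. This preserves the bound on $S-T$.

Consider the three linear homotopies joining successively the maps

$$S,\qquad T,\qquad(\Phi(\sigma),A[\sigma]+a),\qquad(\Phi(\sigma),0).$$

Every fixed point along them satisfies $|\sigma'|\le R$ and, for small $\theta$,

$$|\sigma-\Phi(\sigma)|\le\delta/4+O(R^2\theta)\le\delta/2.$$

In particular, $|[\sigma]-\Phi([\sigma])|\le\delta/2$ and $|\sigma-[\sigma]|\le\delta/2$. Since $y=[\sigma]+O(\theta)$, uniform continuity of $\Phi$ gives the first claim.

No fixed point lies on the boundary of $O\times(-R-1,R+1)^{k-m}$. The degree of $\mathrm{id}-S$ on this set therefore equals $\deg(\mathrm{id}-\Phi,O,0)$. So $S$ has a fixed point with $\sigma\in O$, which gives the second claim. □

**Corollary 4.4.** *Let $K\subset[0,1]^m$ be nonempty and compact, and let $\eta>0$. In some $\varepsilon$-economy, the set of equilibrium values of a rescaled price vector is within Hausdorff distance $\eta$ of $K$.*

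*Proof.* Take an $\eta/2$-net $y^0,\dots,y^r$ of distinct points of $K$. Choose $s\in(0,\eta/4]$ such that the closed balls of radius $2s$ around these points are disjoint. Let $\chi_i$ be continuous with values in $[0,1]$, equal to $1$ within distance $s$ of $y^i$ and to $0$ beyond distance $2s$. Apply Corollary 4.3 with $\delta=s/2$ and

$$\Phi=y^0+\sum_{i\ge1}\chi_i\,(y^i-y^0).$$

Any $y$ with $|y-\Phi(y)|\le\delta$ is within $3s$ of the net. Conversely, $\Phi\equiv y^i$ on the ball of radius $s$ around $y^i$, for every $i\ge0$. The degree there is $1$, so some equilibrium value is within $2s$ of $y^i$. □

**Corollary 4.5.** *Let $u'(x)=x^{-\gamma}$ with $\gamma>0$. For every $n\ge2$, some $\varepsilon$-economy with $n$ agents has at least $3^{n-1}$ equilibria.*

*Proof.* Take $k=n-1$, $T_j(\sigma)=3[\sigma_j]-1$, and $\theta$ so small that $CR\theta<\min(\varepsilon,1/4)$. Consider the $3^k$ disjoint cubes of radius $1/4$ centered at the points of $\{-1,1/2,2\}^k$. On each, $\sigma_j-S_j(\sigma)$ has opposite signs on the two faces normal to the $j$-th axis. By the Poincaré–Miranda theorem, each cube contains a fixed point of $S$.

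At any equilibrium the background agents consume the same amount, by strict concavity of $W_0$. Their preferences are homothetic, so they can be replaced by one agent holding their total endowment, without losing any of these equilibria. □

**Corollary 4.6.** *Let $u=\log$. The following problem is PPAD-hard. The input is an $\varepsilon$-economy with $n$ agents and a list of intervals $I_j$. The $\varphi_i$ are step functions, the endowments are piecewise affine in $U$, and all data are rational. The task is to compute the prices of the events $\{U\in I_j\}$ at some equilibrium, each within $1/n$.*

*Proof.* A Nash equilibrium is called $\delta$-well-supported if every pure strategy used is a best reply up to $\delta$. Chen, Deng and Teng [8] proved that, for some constant $\kappa$, it is PPAD-hard to find an $r^{-\kappa}$-well-supported equilibrium of an $r\times r$ bimatrix game with payoffs in $[0,1]$.

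Rescale the payoff matrices $A,B$ into $[1/2,1]$, and consider the symmetric game of size $k=2r$ with matrix

$$\Pi=\begin{pmatrix}0&A\\B^{\top}&0\end{pmatrix}.$$

For $\delta\le1/20$, a symmetric $\delta$-well-supported equilibrium gives mass at least $1/5$ to each block. Indeed, if one block has mass at least $1/2$, strategies in the other earn at least $1/4$, so the other block has mass at least $1/4-\delta$. Normalizing the blocks gives a $5\delta$-well-supported equilibrium of $(A,B)$.

Let $H_{jl}=2-\Pi_{jl}\in[1,2]$. Apply Theorem 4.1 with $c=1$, $M=\mathrm{Id}-H$, $\beta=(1,\dots,1)$ and $R=2k+2$, taking $1/\theta$ to be a sufficiently large integer, polynomial in $k$. The economy of paragraph 4.1 then has rational data of polynomial size.

Since $1/n\le\theta^7$, a solution of the pricing problem gives a vector $y=[\sigma]+O(\theta)$ with $\sigma=T(\sigma)+O(k\theta)$. The entries of $M$ are nonpositive, so $T_j\le1$, and $y_j=(y_j+1-(Hy)_j)_+ +O(k\theta)$. Equivalently, for a known bound $\nu=O(k\theta)$,

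$$|\min(y_j,(Hy)_j-1)|\le\nu\qquad\text{for all }j.$$

Let $\hat y$ be obtained by replacing the coordinates $y_j\le\nu$ by $0$. Then $(H\hat y)_j\ge1-O(k^2\theta)$ for all $j$, and $(H\hat y)_j\le1+O(k^2\theta)$ whenever $\hat y_j>0$. Hence $\sum_j\hat y_j\ge1/3$, and $\hat y/\sum_j\hat y_j$ is a symmetric $O(k^2\theta)$-well-supported equilibrium of $\Pi$. □

*Remark 4.7.* Unlike the theorems of [12] and [16], Corollaries 4.3 and 4.4 are approximation results, and they concern the prices of events of small probability. We do not know whether every compact set can be obtained exactly with a fixed $u$.
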